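# Instance Optimal Bounds for Variable-Time Quantum Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In variable-time quantum search there are $n$ items, and item $i$ is checked by a procedure that halts after $t_i$ steps. The task is to find an item that passes its check in as little total time as possible. Let $H=\sum_i t_i^2$. If the times are known, the complexity is $\Theta(\sqrt H)$. For unknown times, Ambainis, Kokainis and Vihrovs gave an algorithm of cost $O(\sqrt H\log n)$ and one family of inputs that requires $\Omega(\sqrt{H\log H})$.

We determine the complexity for every multiset $t$ of running times. The approach comes from the gap-entropy analysis of best arm identification by Chen, Li and Qiao. Group the items by the dyadic scale of their times, and let $\mathsf{Ent}(t)$ be the Rényi entropy of order $1/2$ of the groups' shares of $H$. Then the complexity is
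$$\Theta\big(\sqrt H\cdot e^{\mathsf{Ent}(t)/2}\big).$$
The upper bound is attained by a single algorithm that knows nothing about the times and only runs the procedures as black boxes with a time limit. The lower bound holds even for algorithms that know the multiset and execute individual steps in superposition. In particular, the worst-case complexity is $\Theta(\sqrt{H\log n})$.

The main tool is a form of nested amplitude amplification that loses only a constant factor in total, however many levels there are.

**Keywords:** variable-time search, amplitude amplification, instance optimality, gap entropy

## 1. Introduction

Grover's algorithm charges the same price for every item. When the check is itself an algorithm, a few items may take much longer than the rest, and padding all checks to the longest one is wasteful. Variable-time search (Ambainis, 2010) and variable-time amplitude amplification (Ambainis, 2012) avoid this padding. They have been applied to linear systems (Ambainis, 2012; Low and Su, 2024), triangle finding (Le Gall, 2014), bandits (Wang et al., 2021) and query separations (Ambainis et al., 2026).

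**Definition 1.1 (VT-Search).** For each $i\in[n]$, a unitary procedure halts after exactly $t_i\ge1$ steps with an answer $x_i\in\{0,1\}$. Item $i$ is *marked* if $x_i=1$. An algorithm is *correct* on an input if, with probability at least $2/3$, it outputs a marked item or truthfully reports that there is none.

We consider two kinds of access to the procedures.

- A *block call* with limit $\tau$ costs $\tau$. On $|i\rangle$ it writes $x_i$ if $t_i\le\tau$, and $*$ otherwise, possibly with garbage. This is the formal model of Ambainis et al. (2023).
- A *step call* costs $1$. It applies $\sum_{i,\tau}|i,\tau\rangle\langle i,\tau|\otimes U_{i,\tau}$, where $U_{i,\tau}$ is step $\tau$ of procedure $i$ and $U_{i,0}=I$.

Inverse calls have the same cost, and operations independent of the input are free. The cost of an algorithm is the expected total cost of its calls.

**Remark 1.2.** A block call can be simulated by $\tau$ step calls. We prove upper bounds with block calls and lower bounds with step calls, so our results hold in both models.

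Let $H=\sum_it_i^2$. Ambainis (2010) showed that with known times the complexity is $\Theta(\sqrt H)$, by running different items on different schedules in superposition. For unknown times, Ambainis (2012) obtained $O(\sqrt H\log^{3/2}H)$. Ambainis et al. (2023) improved this to $O(\sqrt H\log n)$, given a bound on $H$. They also proved a lower bound of $\Omega(\sqrt{H\log H})$ on inputs with $H=\Theta(n\log n)$. This leaves a gap of $\sqrt{\log n}$ in their model. It also leaves open which running times make the unknown case harder than the known one.

### 1.1 Instance-wise Optimality

The *profile* of an input is the multiset $t$ of its running times, written $t_{[1]}\ge\dots\ge t_{[n]}$.

**Definition 1.3 (Instance-wise complexity).** $\mathcal L(t)$ is the infimum, over step-call algorithms correct on all inputs with profile $t$, of the largest cost on such an input.

Thus the benchmark knows the profile, but not which item has which time. An algorithm is *instance optimal* if it is correct on all inputs and costs $O(\mathcal L(t))$ on every input with profile $t$.

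In best arm identification, the price of not knowing the hardness of each arm is an entropy of the distribution of hardness over dyadic scales (Chen and Li, 2016; Chen et al., 2017). We use the same distribution with a different entropy.

**Definition 1.4.** For $k\ge0$, let
$$G_k=\{i:2^k\le t_i<2^{k+1}\},\qquad H_k=\sum_{i\in G_k}t_i^2,\qquad p_k=H_k/H.$$
The *time entropy* of $t$ is $\mathsf{Ent}(t)=2\ln\sum_k\sqrt{p_k}$. We write
$$\Lambda(t)=\sqrt H\,e^{\mathsf{Ent}(t)/2}=\sum_k\sqrt{H_k}.$$

### 1.2 Our Results

**Theorem 1.5.** There is a block-call algorithm for VT-Search that is given only $n$, is correct on all inputs, and costs $O(\Lambda(t))$ on every input with profile $t$.

**Theorem 1.6.** For every profile $t$, $\mathcal L(t)=\Omega(\Lambda(t))$.

So the algorithm is instance optimal, with no additive term. Knowing the profile saves at most a constant factor. Maximizing over profiles closes the gap described above.

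**Corollary 1.7.** For $n\ge2$ and $H\ge2n$, the worst-case complexity of VT-Search with unknown times satisfying $\sum_it_i^2\le H$ is $\Theta(\sqrt{H\log n})$, with either kind of call.

The algorithm extends to amplitude amplification. Consider an algorithm with initial state $s$ and at most $T$ steps, whose branches may stop early with a failure flag. Pulling back the events "not failed by step $\tau$" to time $0$ gives projections
$$I=P(0)\ge P(1)\ge\dots\ge P(T).$$
A controlled reflection about $P(\tau)$ costs $2\tau$. Let $q(\tau)=\|P(\tau)s\|^2$ and $p_{\rm succ}=q(T)$.

**Theorem 1.8.** Given $T$ and $0<\hat p\le p_{\rm succ}$, an algorithm of cost
$$O\Big(\hat p^{-1/2}\sum_{\tau=0}^{T-1}\sqrt{q(\tau)}\Big)$$
outputs exactly the state $P(T)s/\sqrt{p_{\rm succ}}$ with probability at least $2/3$, and otherwise reports failure. If $\hat p=\Theta(p_{\rm succ})$ and $T_{\rm av}$ is the root-mean-square stopping time, the cost is $O\big(T+T_{\rm av}\sqrt{\log(2T)/p_{\rm succ}}\big)$.

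The corresponding bound of Chakraborty et al. (2019) has a factor $\log T$ on the $T_{\rm av}$ term. All our bounds count calls only. We make no claim about the number of input-independent gates.

## 2. Related Work

**Nested amplitude amplification.** Earlier block-call algorithms alternate longer checks with amplitude amplification, a pattern also used by Høyer et al. (2003) and Schrottenloher and Stevens (2022). Low and Su (2024) optimized such schedules and obtained the $\ell_{2/3}$ quasinorm of the costs of the levels. We obtain the plain sum of those costs. For $g$ groups of equal weight, this is $\sqrt{gH}$ in place of $g\sqrt H$. Kimmel et al. (2015) studied search with two nested oracles of different costs.

**Composition with step calls.** Jeffery (2022) gave variable-time walks with weights that depend on the step number; see also Cornelissen (2025) and Jeffery et al. (2026). Given a bound on $H$, linearly growing weights lead to $O(\sqrt{H\log(2t_{[1]})})$ step calls, and we claim no novelty for that bound. These constructions keep the step number in superposition, which block calls do not allow. The general conversion to separate oracle calls (Belovs et al., 2024) loses a factor that grows with the number of oracles.

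**Gap entropy.** Chen et al. (2017) came close to proving the gap-entropy conjecture, which has since been resolved by Aronow et al. (2026) and Yao et al. (2026). We take three ideas from Chen et al. (2017): the distribution $(p_k)$, a lower bound that gives each scale its own time window, and elimination guided by fraction tests with unequal confidence levels.

## 3. Preliminaries

Let $N(\tau)=|\{i:t_i\ge\tau\}|$. Since the square root is subadditive,
$$\sum_{\tau\ge1}\sqrt{N(\tau)}\le\sum_k2^{k+1}\sqrt{|G_k|}\le2\Lambda(t).\tag{1}$$

We describe algorithms by Gram kernels, following Barnum et al. (2003). A *family* $u$ assigns to each input $z$ a vector $u(z)$ in a fixed finite-dimensional space. For families in the same space, put
$$\Gamma(u)(z,z')=\langle u(z),u(z')\rangle,\qquad [u,v](z,z')=\langle u(z),v(z')\rangle+\langle v(z),u(z')\rangle.$$
We write $\preceq$ for the positive semidefinite order on kernels. An operator is *fixed* if it does not depend on the input.

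**Fact 3.1.**

1. $\pm[u,v]\preceq\eta\Gamma(u)+\eta^{-1}\Gamma(v)$ for every $\eta>0$. Consequently $\Gamma(u_1+u_2+u_3)\preceq3\sum_i\Gamma(u_i)$.
2. If $L$ is a fixed self-adjoint contraction, then $\Gamma(Lu)\preceq\Gamma(u)$ and $[u,Lv]=[Lu,v]$.
3. If $\Gamma(u)\preceq\Gamma(v)$, a fixed isometry maps $v(z)$ to $u(z)\oplus v'(z)$, where $\Gamma(v')=\Gamma(v)-\Gamma(u)$.

*Proof.* For the first part, expand $\Gamma(\sqrt\eta\,u\mp v/\sqrt\eta)\succeq0$. The second is immediate. For the third, $Fv(z)=u(z)$ defines a contraction on the span of the $v(z)$. Extend $F$ by zero on the orthogonal complement, and use the isometry $x\mapsto Fx\oplus(I-F^\dagger F)^{1/2}x$. ∎

## 4. The Lower Bound

### 4.1 A Comparison with Earlier Lower Bounds

Chen et al. (2017) follow an arm that is harder than every arm under consideration, namely one with gap zero. Each scale claims some probability in a time window of its own, and the claims must fit into one budget.

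We follow the slowest item in the same way. To keep it from being confused with the items of $G_k$, the algorithm must spend about $\sqrt{H_k}$ calls on steps numbered about $2^k$. These windows barely overlap, so the costs add.

For each scale we use an adversary argument (Ambainis, 2002) that exchanges two items. Ambainis et al. (2023) also exchange two items, for one particular profile. Treating each window separately lets us handle every profile.

### 4.2 Proof of Theorem 1.6

**The procedures.** The workspace has basis vectors $|0\rangle$ and $|\tau,b\rangle$, for $1\le\tau\le t_{[1]}$ and $b\in\{0,1\}$. It starts in $|0\rangle$, and an answer register starts in $*$.

Step $\tau$ of procedure $i$ first applies a rotation $R_{i,\tau}$. If $\lfloor t_i/2\rfloor<\tau\le t_i$, this rotates $|0\rangle$ towards $|t_i,x_i\rangle$ by the angle $\pi/(2\lceil t_i/2\rceil)$. Otherwise it is the identity. Then a fixed gate exchanges $*$ and $b$ in the answer register if the workspace holds $|\tau,b\rangle$.

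This procedure answers $x_i$ at step $t_i$ exactly. Up to fixed gates, a step call applies the rotations, and $\|R_{i,\tau}-I\|\le\pi/t_i$.

**The algorithm.** Suppose an algorithm is correct on profile $t$ with cost at most $Q_0$. Stop it after $Q=\lfloor20Q_0\rfloor$ calls and defer its measurements. It then decides whether a marked item exists with error below $0.4$. So its final states on a marked and an unmarked input have inner product at most $2\sqrt{0.4\cdot0.6}<0.98$ in absolute value. Let $\psi_y^\ell$ be its state on input $y$ just before call $\ell$.

**One budget for all scales.** Let $Y$ be a uniformly random arrangement of the profile in which only the item of rank $1$ is marked. Let $Z$ be a uniformly random arrangement with nothing marked. Let $\Pi_k$ project the step register onto the window
$$W_k=\{\tau:2^{k-1}<\tau<2^{k+1}\},$$
which contains all nontrivial rotations of the items in $G_k$. Define
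$$B_k=\frac12\sum_{\ell=1}^Q\Big(\mathrm E\|\Pi_k\psi_Y^\ell\|^2+\mathrm E\|\Pi_k\psi_Z^\ell\|^2\Big).$$
Each step number lies in at most two windows, so
$$\sum_kB_k\le2Q.\tag{2}$$

**Lemma 4.1.** Let $n_k$ be the number of ranks $r\ge2$ with $2^k\le t_{[r]}<2^{k+1}$. If $n_k>0$, then
$$2^k\sqrt{n_k}\le100\pi\big(B_k+2^kQ/t_{[1]}\big).$$

*Proof.* Draw $Y$, and choose one of these $n_k$ ranks $r$ uniformly. Let $i$ and $i'$ be the positions of ranks $1$ and $r$. Exchange them and remove the mark. The result is distributed as $Z$, and we use this coupling. Given the arrangement of ranks in $Y$, the position $i'$ is uniform on $n_k$ positions. Given the arrangement in $Z$, so is $i$.

The two oracles are block diagonal in position and step number, and they agree outside positions $i$ and $i'$. At these positions, their blocks for step $\tau$ differ in norm by at most
$$\pi2^{-k}\mathbf 1[\tau\in W_k]+\pi/t_{[1]}.$$
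The same holds for their inverses. Let $E_h$ project onto position $h$. By Cauchy–Schwarz, one call changes $\langle\psi_Y,\psi_Z\rangle$ by at most
$$\sum_{h\in\{i,i'\}}\Big(\frac\pi{2^k}\|E_h\Pi_k\psi_Y\|\,\|E_h\Pi_k\psi_Z\|+\frac\pi{t_{[1]}}\|E_h\psi_Y\|\,\|E_h\psi_Z\|\Big).$$

For each of the two values of $h$, conditional uniformity on one side gives
$$\mathrm E\big[\|E_h\Pi_k\psi_Y\|\,\|E_h\Pi_k\psi_Z\|\big]\le\sqrt{\frac{\mathrm E\|\Pi_k\psi_Y\|^2\;\mathrm E\|\Pi_k\psi_Z\|^2}{n_k}}.$$
Without $\Pi_k$, the same argument gives the bound $1/\sqrt{n_k}$. The inner product starts at $1$. Applying the AM–GM inequality and summing over calls, we get
$$0.02\le\frac{2\pi}{\sqrt{n_k}}\Big(\frac{B_k}{2^k}+\frac Q{t_{[1]}}\Big).\qquad∎$$

**Summing over scales.** The scales with $n_k>0$ satisfy $\sum_k2^k\le2t_{[1]}$. Lemma 4.1 and (2) therefore give $\sum_k2^k\sqrt{n_k}\le400\pi Q$.

Next, remove the mark from $Y$ without moving any item. This changes the oracle by at most $2\pi/t_{[1]}$ in norm, so $t_{[1]}\le100\pi Q$. Hence
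$$\Lambda(t)\le t_{[1]}+2\sum_k2^k\sqrt{n_k}\le900\pi Q,$$
which proves Theorem 1.6. ∎

## 5. Amplification with Known Thresholds

We first suppose that we know time limits $\tau_1\le\dots\le\tau_m$ such that at most a $4^{-j}$ fraction of the items survives limit $\tau_j$. It is convenient to state this abstractly.

Fix a finite-dimensional Hilbert space $\mathcal V$ and a known unit vector $s$. An *$m$-chain* is a sequence $z$ of projections
$$I=P_0\ge P_1\ge\dots\ge P_m,\qquad\|P_js\|\le2^{-j}.$$
The algorithm may make controlled calls to $O_j=2P_j-I$. Add a vacuum vector to form $\mathcal M=\mathbb C|\bot\rangle\oplus\mathcal V$, and let the oracles fix $|\bot\rangle$. Put
$$\varphi_j=2^{j-2}P_js,\qquad r_j=\|\varphi_j\|\le\frac14,\qquad\xi_j=\frac{(1-r_j^2)|\bot\rangle+2\varphi_j}{1+r_j^2}.$$
The unit vector $\xi_j$ contains $P_js$ amplified by a factor $\Theta(2^j)$.

**Lemma 5.1.** There is an absolute constant $A$ with the following property. For all $m\ge0$ and $\varepsilon\in(0,1]$, there is a unitary algorithm $\mathsf{Prepare}(m,\varepsilon)$ that calls each $O_j$ at most $A\varepsilon^{-2}2^{m-j}$ times. On every $m$-chain, its final state is within distance $\varepsilon$ of $\xi_m\otimes\chi$ for some unit vector $\chi$.

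The point is that $A$ does not depend on $m$. We move the Gram kernel along a straight line with the help of a catalyst, as Belovs and Yolcu (2023) do. Since $O_j$ is called only occasionally, the kernel deviates from this line. Ordinarily each level needs its own share of the catalyst to absorb its deviation, which costs a factor growing with $m$. We make these shares summable by first preparing a few spare copies of each $\xi_j$.

### 5.1 Building Blocks

**Reference copies.** Define the input-dependent operator $X_j=|\varphi_j\rangle\langle\bot|+|\bot\rangle\langle\varphi_j|$. In the presence of copies of $\xi_j$, it behaves almost like a fixed operator. The proof uses the swap identity behind density matrix exponentiation (Lloyd et al., 2014). Drawing a state coherently from a stock of copies also appears in Leung et al. (2013).

**Lemma 5.2.** Let $\Psi(z)$ be a family of unit vectors, each within $\eta$ of a product of $\xi_j(z)$ with a unit vector. Let $c\ge\eta^{-2}$ be an integer. There is a fixed self-adjoint operator $\widetilde X_j$ with $\|\widetilde X_j\|\le1/4$ such that, for every input and every $v\in\mathcal M$,
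$$\big\|\widetilde X_j(v\otimes\Psi^{\otimes c})-(X_jv)\otimes\Psi^{\otimes c}\big\|\le6\eta\|v\|.$$

*Proof.* On $\mathcal M\otimes\mathcal M$, let $J$ exchange the registers if exactly one holds $\bot$, and let it be zero otherwise. This is a self-adjoint contraction. Let $J_l$ apply it to $v$ and the $\mathcal M$ register of copy $l$, and put $\bar J=c^{-1}\sum_lJ_l$.

Let $D=\langle\Psi|J|\Psi\rangle$, an operator on $\mathcal M$. The vector
$$J_l(v\otimes\Psi^{\otimes c})-(Dv)\otimes\Psi^{\otimes c}$$
has norm at most $\|v\|$. It is orthogonal to $\Psi$ in copy $l$, and all other copies are still in state $\Psi$. These $c$ vectors are therefore mutually orthogonal, and their average has norm at most $\eta\|v\|$.

Also, $D$ is within $2\eta$ of
$$\langle\xi_j|J|\xi_j\rangle=\frac{2(1-r_j^2)}{(1+r_j^2)^2}X_j=\kappa(X_j),\qquad\kappa(x)=\frac{2x(1-x^2)}{(1+x^2)^2}.$$
Here we used that the spectrum of $X_j$ lies in $\{0,\pm r_j\}$.

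On $[-1/4,1/4]$ we have $\kappa'(x)=2(1-6x^2+x^4)/(1+x^2)^3\ge1$. So the inverse of $\kappa$ on this interval extends to a $1$-Lipschitz function $h:\mathbb R\to[-1/4,1/4]$. Take $\widetilde X_j=h(\bar J)$. If $X_jv=xv$, the spectral theorem gives
$$\|(\widetilde X_j-x)(v\otimes\Psi^{\otimes c})\|\le\|(\bar J-\kappa(x))(v\otimes\Psi^{\otimes c})\|\le3\eta\|v\|.$$
A general $v$ is a sum of at most three orthogonal eigenvectors, and $3\sqrt3<6$. ∎

### 5.2 Algorithm

We construct $\mathsf{Prepare}$ by induction on $m$. For $m=0$, it outputs the known vector $\xi_0$. Fix an integer $d_0\ge5$ with $\sum_{d\ge d_0}d^82^{-d}\le1/2$.

> **Algorithm 1:** $\mathsf{Prepare}(m,\varepsilon)$
>
> 1. For each $d$ with $d_0\le d\le m$, run $\mathsf{Prepare}(m-d,d^{-2})$ in $d^4$ separate registers. Let $\chi$ be the product of all the resulting states.
> 2. Put the output register in $|\bot\rangle$, and set $K=\lceil4B/\varepsilon^2\rceil$.
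> 3. For $\ell=1,\dots,K2^m$, and for each $j\in[m]$ such that $2^j$ divides $\ell$: apply a fixed isometry, and then one controlled call to $O_j$.
> 4. Apply a last fixed isometry.

The absolute constant $B$ is defined in Observation 5.4, and the isometries in Section 5.4.

### 5.3 Observations

All families below are indexed by $m$-chains. Let $f=1/(1+r_m^2)$, and for $j\in[m]$ let
$$\delta_j=2\varphi_{j-1}-\varphi_j=2^{j-2}(P_{j-1}-P_j)s.$$
Define the following families, all of norm at most $1$:
$$o=f|\bot\rangle\otimes\chi,\qquad a=f\varphi_m\otimes\chi,\qquad b_j=f\delta_j\otimes\chi.$$
With $O_j$ acting on the first factor, $O_ja=a$ and $O_jb_j=-b_j$.

The first observation expresses the desired change of kernel in terms of these families.

**Observation 5.3.** $\displaystyle\Gamma(\xi_m\otimes\chi)-\Gamma(|\bot\rangle\otimes\chi)=-2\sum_{j=1}^m2^{m-j}[a,b_j]$.

*Proof.* Use primes for a second input. We have
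$$\sum_j2^{m-j}\delta_j=2^{m-2}s-\varphi_m,\qquad\langle\varphi_m,2^{m-2}s\rangle=r_m^2.$$
So the right side equals
$$ff'\big(4\langle\varphi_m,\varphi_m'\rangle-2r_m^2-2r_m'^2\big)\langle\chi,\chi'\rangle.$$
By the definition of $\xi_m$, this is $(\langle\xi_m,\xi_m'\rangle-1)\langle\chi,\chi'\rangle$. ∎

The second observation gives one bounded catalyst for all levels.

**Observation 5.4.** There are an absolute constant $B\ge1$ and a family $w$ with $\|w(z)\|^2\le B$ such that, for all $k\in[m]$ and $\theta_1,\dots,\theta_m\in[0,1]$,
$$\Gamma(w)+2\sum_j\theta_j[a,b_j]\succeq\Gamma(a+b_k).$$

*Proof.* For $0\le j\le m-d_0$, apply Lemma 5.2 to the copies made in step 1. It gives an operator $\widetilde X_j$ that approximates $X_j$ on vectors $v\otimes\chi$ with error $\gamma_j=6/(m-j)^2$. For the other $j\le m$, take $\widetilde X_j=0$ and $\gamma_j=1/4$. Put
$$L_j=2\widetilde X_{j-1}-\widetilde X_j,\qquad\eta_j=2\gamma_{j-1}+\gamma_j.$$
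Each $L_j$ is a fixed self-adjoint contraction. Moreover, $\eta_j\le1$ and $\sum_j\eta_j\le3(d_0+10)$.

The operator $2X_{j-1}-X_j$ sends $|\bot\rangle$ to $\delta_j$. It sends $\varphi_m$ to $0$, because $\delta_j\perp\varphi_m$. So the families
$$e_j=L_jo-b_j,\qquad y_j=L_ja$$
have norm at most $\eta_j$. By Fact 3.1(2),
$$[a,b_j]=[a,L_jo]-[a,e_j]=[y_j,o]-[a,e_j].$$
Each term now contains a short vector. Fact 3.1(1) gives $\pm[a,b_j]\preceq C_j$, where
$$C_j=\eta_j^{-1}\big(\Gamma(y_j)+\Gamma(e_j)\big)+\eta_j\big(\Gamma(o)+\Gamma(a)\big).$$
The diagonal entries of $C_j$ are at most $4\eta_j$.

Since $a+b_k=a+L_ko-e_k$, we also have
$$\Gamma(a+b_k)\preceq3\Gamma(a)+3\Gamma(o)+3\Gamma(e_k).$$
Let $w$ be the direct sum of multiples of $a$, $o$, $e_j$ and $y_j$ whose kernel is
$$\Gamma(w)=3\Gamma(a)+3\Gamma(o)+\sum_j\big(3\Gamma(e_j)+2C_j\big).$$
The required inequality follows. Finally, $\|w(z)\|^2\le6+11\sum_j\eta_j$, so we may take $B=6+33(d_0+10)$. ∎

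### 5.4 Correctness

**An ideal run.** Suppose that step 3 starts from the unnormalized family $(|\bot\rangle\otimes\chi)\oplus w/\sqrt K$. Before a call to $O_k$, we use Fact 3.1(3) to split off the summand $(a+b_k)/\sqrt K$. We then call $O_k$ on that summand only. It becomes $(a-b_k)/\sqrt K$, so the kernel changes by $-2[a,b_k]/K$.

We check by induction over the calls that the split is always possible. At any moment during iteration $\ell$, the number of calls made to $O_j$ in step 3 is $\ell2^{-j}-\theta_j$ for some $\theta_j\in[0,1]$. Put $\lambda=\ell/(K2^m)$. By Observation 5.3, the current kernel is
$$(1-\lambda)\Gamma(|\bot\rangle\otimes\chi)+\lambda\Gamma(\xi_m\otimes\chi)+\frac1K\Big(\Gamma(w)+2\sum_j\theta_j[a,b_j]\Big).$$
By Observation 5.4, this dominates $\Gamma(a+b_k)/K$, as required.

At the end, $\lambda=1$ and all $\theta_j=0$. So the kernel equals that of $(\xi_m\otimes\chi)\oplus w/\sqrt K$. Fact 3.1(3) gives the last isometry, which produces this family.

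**The actual run.** Algorithm 1 applies the same isometries and calls, but starts without the summand $w/\sqrt K$. Its final state therefore differs from $\xi_m\otimes\chi$ by at most $2\sqrt{B/K}\le\varepsilon$.

Every summand in the construction is a copy of the space containing $|\bot\rangle\otimes\chi$. We may thus implement the direct sums with an index register, and the output register remains a tensor factor.

### 5.5 Query Complexity

Step 3 calls $O_j$ exactly $K2^{m-j}\le5B\varepsilon^{-2}2^{m-j}$ times. By the induction hypothesis, step 1 calls it at most
$$\sum_{d\ge d_0}d^4\cdot Ad^42^{m-d-j}\le\frac A2\,2^{m-j}$$
times. Taking $A=10B$ completes the induction and the proof of Lemma 5.1. ∎

### 5.6 Discussion

If $O_j$ costs $2\tau_j$, then $\mathsf{Prepare}$ at constant precision costs $O(\sum_j2^{m-j}\tau_j)$. For limits placed at suitable quantiles of the profile, this is $O(\Lambda(t))$. It remains to find such limits. A sample from level $j$ is cheaper than a sample from level $m$ by a factor of about $2^{m-j}$. We can therefore afford many samples at early levels, which is where a wrong limit would be most costly.

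## References

- A. Ambainis. Quantum lower bounds by quantum arguments. *JCSS*, 2002.
- A. Ambainis. Quantum search with variable times. *Theory of Computing Systems*, 2010.
- A. Ambainis. Variable time amplitude amplification and quantum algorithms for linear algebra problems. *STACS*, 2012.
- A. Ambainis, J. Iraids, M. Kokainis. Near-optimal separations of certificate complexity from randomized and quantum query complexity. arXiv:2609.11664, 2026.
- A. Ambainis, M. Kokainis, J. Vihrovs. Improved algorithm and lower bound for variable time quantum search. arXiv:2302.06749, 2023.
- P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
- H. Barnum, M. Saks, M. Szegedy. Quantum query complexity and semi-definite programming. *CCC*, 2003.
- A. Belovs, S. Jeffery, D. Yolcu. Taming quantum time complexity. *Quantum*, 2024.
- A. Belovs, D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.
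- S. Chakraborty, A. Gilyén, S. Jeffery. The power of block-encoded matrix powers. *ICALP*, 2019.
- L. Chen, J. Li. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. *COLT*, 2016.
- L. Chen, J. Li, M. Qiao. Towards instance optimal bounds for best arm identification. *COLT*, 2017.
- A. Cornelissen. Quantum algorithms through graph composition. arXiv:2504.02115, 2025.
- P. Høyer, M. Mosca, R. de Wolf. Quantum search on bounded-error inputs. *ICALP*, 2003.
- S. Jeffery. Quantum subroutine composition. arXiv:2209.14146, 2022.
- S. Jeffery, M. Mamindlapally, A. B. Nguetsa Tankeu. Loop composition in quantum algorithms. arXiv:2605.07518, 2026.
- S. Kimmel, C. Y.-Y. Lin, H.-H. Lin. Oracles with costs. *TQC*, 2015.
- F. Le Gall. Improved quantum algorithm for triangle finding via combinatorial arguments. *FOCS*, 2014.
- D. Leung, B. Toner, J. Watrous. Coherent state exchange in multi-prover quantum interactive proof systems. *Chicago Journal of Theoretical Computer Science*, 2013.
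- S. Lloyd, M. Mohseni, P. Rebentrost. Quantum principal component analysis. *Nature Physics*, 2014.
- G. H. Low, Y. Su. Quantum linear system algorithm with optimal queries to initial state preparation. arXiv:2410.18178, 2024.
- A. Schrottenloher, M. Stevens. Quantum procedures for nested search problems. Cryptology ePrint Archive, 2022.
- D. Wang, X. You, T. Li, A. M. Childs. Quantum exploration algorithms for multi-armed bandits. *AAAI*, 2021.
- J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

## Organization of the Appendix

Appendix A gives the algorithm for unknown times. Appendices B and C analyze it and prove Theorem 1.5. Appendix D proves Corollary 1.7 and Theorem 1.8.

## Appendix A. Upper Bound

Take $\mathcal V=\mathbb C^n$, and let $s$ be the uniform superposition. The items not refuted within $\tau$ steps form the set
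$$S(\tau)=\{i:t_i>\tau\text{ or }x_i=1\}.$$
These sets decrease with $\tau$. Let $P(\tau)$ project onto $S(\tau)$. A controlled reflection about $P(\tau)$ takes one block call and its inverse, so it costs $2\tau$.

> **Algorithm 2:** $\mathsf{Quantile\text{-}Search}(n)$
>
> Set $m=\lfloor\log_4n\rfloor+1$ and $\tau_0=1$. For rounds $j=0,\dots,m-1$:
>
> 1. Set $M_j=20000(m-j)$.
> 2. Run $\mathsf{Prepare}(j,1/200)$ independently $M_j$ times, with $P_k=P(\tau_k)$ for $1\le k\le j$. Measure each output register. List the outcomes other than $\bot$, with multiplicity.
> 3. For $\tau=\tau_j,2\tau_j,4\tau_j,\dots$, run every listed item with limit $\tau$.
>    - If an entry answers $1$, return that item.
>    - Otherwise, if at most $M_j/30$ entries answer $*$, set $\tau_{j+1}=\tau$ and end the round.
>
> After round $m-1$, report that no item is marked.

## Appendix B. Analysis of Correctness

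Call round $j$ *valid* if $|S(\tau_k)|\le4^{-k}n$ for all $1\le k\le j$. Its projections then form a $j$-chain. Round $0$ is valid.

Fix a valid round $j$, and condition on the earlier rounds. Write $\mu(S)=4^j|S|/n$. Let $u_j$ be the least positive integer such that
$$U_j=\{i:t_i>u_j\}\quad\text{satisfies}\quad\mu(U_j)\le1/16.$$
Among the nested sets $S(2^l\tau_j)$, $l\ge0$, let $S^-$ be the smallest with $\mu(S^-)>1/4$, if there is one. The round *fails* if either of the following occurs:

- (i) $S^-$ exists and at most $M_j/30$ entries lie in it.
- (ii) More than $M_j/30$ entries lie in $U_j$.

**Lemma B.1.** A valid round $j$ fails with probability at most $\frac12\,4^{-(m-j)}$.

*Proof.* Measuring $\xi_j$ gives each item in the range of $P_j$ with probability
$$\frac{4^j}{4n(1+r_j^2)^2},$$
and gives no other item. Here $4\le4(1+r_j^2)^2\le5$. The error of $\mathsf{Prepare}$ changes any probability by at most $1/200$.

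So each run gives an item of $S^-$ with probability at least $1/20-1/200$. It gives an item of $U_j$ with probability at most $1/64+1/200$. These bounds lie on opposite sides of $1/30$, at distance more than $1/100$. By Hoeffding's inequality, the round fails with probability at most $2e^{-4(m-j)}\le\frac12\,4^{-(m-j)}$. ∎

Suppose a valid round does not fail. If step 3 tries a limit $\tau$ with $\mu(S(\tau))>1/4$, then $S(\tau)\supseteq S^-$. Hence more than $M_j/30$ entries answer $1$ or $*$, and the algorithm either returns a marked item or doubles $\tau$. So if the round sets $\tau_{j+1}$, then $|S(\tau_{j+1})|\le4^{-(j+1)}n$.

Thus all rounds up to and including the first failure are valid. By Lemma B.1,
$$\Pr[\text{a failure occurs in rounds }0,\dots,j]\le4^{-(m-j)}.\tag{3}$$
In particular, with probability at least $3/4$ there is no failure. In that case, reaching the last line implies $|S(\tau_m)|\le4^{-m}n<1$, so no item is marked. Any returned item has been checked. The algorithm is therefore correct. ∎

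## Appendix C. Analysis of Cost

If round $j$ returns an item, let $\tau_{j+1}$ denote the last limit it tried, and set all later limits to $0$.

The number of calls made by $\mathsf{Prepare}$ does not depend on whether its input is a chain. So, valid or not, round $j$ costs
$$O\Big((m-j)\sum_{k=1}^{j+1}2^{j-k}\tau_k\Big).$$
Since $\sum_{j<m}(m-j)2^j\le2^{m+1}$, the total is
$$O\Big(\sum_{j=0}^{m-1}2^{m-j}\tau_{j+1}\Big).\tag{4}$$

**The limits.** No entry answers $*$ once $\tau\ge t_{[1]}$, so every limit is at most $2t_{[1]}$.

If a valid round $j$ does not fail, it ends no later than the first tried limit $\tau\ge u_j$. Then $\tau_{j+1}\le\max(\tau_j,2u_j)$. The $u_j$ are nondecreasing, so $\tau_{j+1}\le2u_j$ unless one of the rounds $0,\dots,j$ fails. By (3),
$$\mathrm E[\tau_{j+1}]\le2u_j+2t_{[1]}4^{-(m-j)}.$$
The second term contributes $O(t_{[1]})=O(\Lambda(t))$ to (4).

**The quantiles.** If $1\le\tau\le u_j$, then $N(\tau)>4^{-j}n/16$. Equivalently, $2^{-j}<4\sqrt{N(\tau)/n}$. Using $2^m\le2\sqrt n$ and (1),
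$$\sum_j2^{m-j}u_j=\sum_{\tau\ge1}\ \sum_{j:\,u_j\ge\tau}2^{m-j}\le16\sum_{\tau\ge1}\sqrt{N(\tau)}\le32\Lambda(t).\tag{5}$$
This proves Theorem 1.5. ∎

## Appendix D. Missing Proofs in Section 1

### D.1 Proof of Corollary 1.7

The groups with $2^{k+1}\le t_{[1]}/\sqrt n$ contribute at most $2t_{[1]}\le2\sqrt H$ to $\Lambda(t)$. There are $O(\log n)$ other nonempty groups. By Cauchy–Schwarz, $\Lambda(t)=O(\sqrt{H\log n})$, and Theorem 1.5 gives the upper bound.

For the lower bound, let $g=\max(1,\lfloor\frac12\log_4n\rfloor)$. Let $b$ be the largest integer with $g4^b\le H/2$. Since $g4^{g-1}\le n\le H/2$, we have $b\ge g-1$.

For $k=0,\dots,g-1$, take $4^k$ items of time $2^{b-k}$. Give time $1$ to the remaining items. Then $\sum_it_i^2\le H/2+n\le H$, and
$$\Lambda(t)\ge g2^b\ge\sqrt{gH/8}.$$
Theorem 1.6 finishes the proof. ∎

### D.2 Proof of Theorem 1.8

The state produced by $\mathsf{Prepare}$ is only approximate. The next lemma shows that its error cannot affect the direction of the successful component.

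**Lemma D.1.** For any nested projections, with or without the norm bounds of a chain, the output register of $\mathsf{Prepare}(m,\varepsilon)$ is supported on $\mathbb C|\bot\rangle\oplus\mathcal W$, where $\mathcal W=\mathrm{span}\{P_0s,\dots,P_ms\}$.

*Proof.* The workspace consists of copies of $\mathcal M$ and index registers. Let $g$ be a unitary on $\mathcal V$ that fixes $s$. Let it act on all copies of $\mathcal M$ at once, fixing $|\bot\rangle$, and act on inputs by conjugation. Call a family *equivariant* if $v(gz)=gv(z)$ for all such $g$.

We claim that all isometries in the construction commute with this action. We use induction on $m$, and within each $m$ on the calls. The vector $\xi_0$ is fixed by $g$. The operator $J$ commutes with the action, and hence so do $\widetilde X_j$ and $L_j$. The family $\chi$ is equivariant by induction, so $a$, $b_j$, $o$ and $w$ are too.

The set of chains is invariant under $g$. Hence, for equivariant families, the contraction $F$ of Fact 3.1(3) commutes with the action, and so does the resulting isometry. Oracle calls preserve equivariance. This proves the claim. It follows that the actual final state is equivariant on all nested inputs.

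Now fix an input $z$. Let $g$ be the identity on $\mathcal W$ and multiplication by $e^{\mathrm i\theta}$ on $\mathcal W^\perp$. Each $P_j$ preserves $\mathcal W$, so $gz=z$, and the final state is fixed by $g$. But its component with exactly $l$ registers in $\mathcal W^\perp$ is multiplied by $e^{\mathrm il\theta}$. Since $\theta$ is arbitrary, only $l=0$ occurs. ∎

**The algorithm.** Let $m$ be the least integer with $4^{-m}<\hat p$. Run Algorithm 2 with this $m$ and the following changes.

- In step 2, measure only whether each output is $\bot$, and keep the other output registers as the list.
- In step 3, cap the limits at $T$, and test each remaining entry by measuring $P(\tau)$. Drop the entries that fail.
- An entry that passes answers $*$ if $\tau<T$. It is returned if $\tau=T$.

After the last round, report failure. By Lemma D.1, a returned register is supported on $P(T)\mathcal W=\mathbb C\,P(T)s$. It therefore holds exactly the desired state.

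**Correctness.** The nested measurements commute, so they amount to reading a classical failure time for each entry. Appendix B applies with $4^jq(\tau)$ in place of $\mu(S(\tau))$. Here $u_j$ is the least $\tau\ge1$ with $q(\tau)\le4^{-j}/16$, and condition (ii) counts the entries that survive $u_j$. If no such $\tau$ exists, put $u_j=T$ and omit condition (ii).

If no round fails, the algorithm cannot reach its last line, because $q(\tau_m)\ge\hat p>4^{-m}$. So it returns the state with probability at least $3/4$.

**Cost.** Appendix C applies with $T$ in place of $t_{[1]}$. If $1\le\tau\le u_j$, then $2^{-j}<4\sqrt{q(\tau-1)}$. Since $2^m\le2\hat p^{-1/2}$, inequality (5) becomes
$$\sum_j2^{m-j}u_j\le16\,\hat p^{-1/2}\sum_{\tau=0}^{T-1}\sqrt{q(\tau)}.$$
The additional $O(T)$ is absorbed, since $q(\tau)\ge\hat p$ for all $\tau$.

Finally, let $\sigma$ be the stopping time of the given algorithm. Then $q(\tau)\le p_{\rm succ}+\Pr[\sigma>\tau]$. By Cauchy–Schwarz,
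$$\sum_{\tau<T}\sqrt{\Pr[\sigma>\tau]}\le\Big(\sum_{\tau<T}(2\tau+1)\Pr[\sigma>\tau]\Big)^{1/2}\Big(\sum_{\tau<T}\frac1{2\tau+1}\Big)^{1/2}=O\big(T_{\rm av}\sqrt{\log(2T)}\big).$$
This gives the second bound of Theorem 1.8. ∎
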